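# The cost of an extra action in exact POMDP updates with fixed numbers of states and input vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The witness algorithm of Littman, Cassandra, and Kaelbling updates a POMDP value function in time polynomial in the input and in the value functions of the separate actions. We ask how well an algorithm can do when it is charged only for the input size N and the number M of vectors in the answer.

For fixed numbers of states and input vectors, and a fixed number k ≥ 2 of actions, we give an algorithm that runs in time N^{O(1)} M^{k−1+o(1)}, where the exponent of N is an absolute constant. Under the Strong Exponential Time Hypothesis, no algorithm of this kind lowers the exponent k−1 for all fixed numbers of states, even with two input vectors. Under the same hypothesis, if the number of input vectors is unrestricted, two actions and d states already force an exponent of (1/2−o(1))d.

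We also prove a sharp unconditional bound. For fixed d ≥ 2 and k, and two input vectors, the maximum number of vertices of the updated value function is Θ(M^{min(k,⌊d/2⌋)}). No result assumes general position.

## 1 Introduction

An exact dynamic-programming update in a partially observable Markov decision process (POMDP) takes the maximum of one piecewise-linear convex function per action. Littman, Cassandra, and Kaelbling [11] showed that their witness algorithm computes each of these functions in time polynomial in the input and in that function's size. The maximum can be far simpler than the functions that form it, however. They also showed that it cannot be computed in time polynomial in the input and its own size unless RP = NP.

The first result settles the case of one action. The second uses two input vectors, but unbounded numbers of actions and states. This paper determines how the difficulty grows from one action to the next when the numbers of states and input vectors are fixed. Up to logarithmic factors, a second action leaves the running time linear in the output size. Each further action costs one more power of the output size, and this cost is unavoidable under the Strong Exponential Time Hypothesis.

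## 2 Problem Formulation

We use the notation of [11]. A POMDP has states S, observations Z, actions A, transition/observation matrices P(z,a), reward vectors r(a), and discount factor β. The simplex of information states is X, and a finite set Γ of vectors represents the value function v(x) = max_{γ∈Γ} x·γ.

A *table* is a map τ: Z → Γ. Two tables are *neighbors* if they differ at exactly one observation. Define

$$\gamma(a,\tau)=r(a)+\sum_z \beta P(z,a)\,\tau(z),\qquad [H^av](x)=\max_\tau\, x\cdot\gamma(a,\tau),\qquad Hv=\max_a H^av .$$

Let G be the set of all vectors γ(a,τ). A table is *optimal for a at x* if it attains [H^a v](x). Because the sum separates over observations, a table is optimal exactly when none of its neighbors does better. This observation underlies the witness algorithm.

Let Γ′ consist of the vectors of G that are the unique maximizer at some x. It represents Hv, and every set representing Hv contains it. Lexicographic tie-breaking gives a polynomial-time routine `best`(x) that returns a member of Γ′ attaining [Hv](x) [11, Lemma 1 and Theorems 2 and 6].

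Throughout, d = |S|, k = |A|, M = |Γ′|, and N is the length in bits of the rational input.

**Problem Statement** *Find the least exponent e such that Γ′ can be computed in time O(N^c M^e). The hidden constant may depend on d, but c may not.*

The condition on c matters, since for fixed d the whole problem can be solved in time N^{O(d)}.

The *region* of γ ∈ Γ′ is the polytope {x ∈ X : x·γ = [Hv](x)}. A *face* of Hv is a nonempty face of a region, and a *vertex* is a face of dimension zero. For γ ∈ G, the function [Hv](x) − x·γ is affine and nonnegative on any face E. Therefore

$$\text{if }\gamma\text{ attains }Hv\text{ at a relative interior point of }E,\text{ it does so on all of }E. \tag{1}$$

We write A(E) for the set of actions a with H^a v = Hv on E. By (1), this set can be read off at any relative interior point.

## 3 Computational Complexity

The Strong Exponential Time Hypothesis (SETH) [8] states that for every η > 0 there is a w such that satisfiability of w-CNF formulas with ν variables cannot be decided in time O(2^{(1−η)ν}). All algorithms considered are deterministic and correct on every input of the stated dimensions.

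**Theorem 1** *Assume SETH. For every k ≥ 3, c, and ε > 0, there is a d such that no algorithm computes Γ′ in time O(N^c M^{k−1−ε}) for POMDPs with d states, k actions, and |Γ| = 2.*

Section 4 gives an algorithm with exponent k−1, so the theorem is tight. That algorithm needs |Γ| to be small. The next theorem shows that some such restriction is necessary, and also covers the case of many actions.

**Theorem 2** *Assume SETH. For every c and ε > 0, and all sufficiently large d, no algorithm computes Γ′ in time O(N^c (M+|Γ|)^{(1/2−ε)d}) for POMDPs with d states. This holds even if |A| = 2. It also holds if instead |Γ| = 2 and |A| ≤ d/2+1.*

Both theorems are proved in Appendix A.3. The constant 1/2 is tight as well, by Theorem 6 below.

Cheng's linear support algorithm [3] visits every vertex of Hv, and [11] gives a family with many states and actions that has exponentially many vertices. We can say precisely how this count depends on the number of actions.

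**Theorem 3** *Fix d ≥ 2 and k ≥ 1. Among POMDPs with d states, k actions, |Γ| = 2, and at most M vectors in Γ′, the maximum number of vertices of Hv is Θ(M^{min(k,⌊d/2⌋)}). If |Γ| is bounded by any larger constant, the same holds up to a factor (log M)^d.*

The example is in Appendix A.2, and the upper bound is in Section 4.

Earlier work covers the two ends of this range. For one action, incremental pruning [2] is also polynomial in the input and output, and Fukuda [5] lists the vertices of a Minkowski sum in time linear in their number. With one action and |Γ| = 2, the regions are cut out by a hyperplane arrangement. In fixed dimension, the number of faces of an arrangement is linear in its number of cells [6].

For arbitrary value functions, the Upper Bound Theorem [12] gives O(M^{⌊d/2⌋}) faces. To see this, truncate the epigraph of Hv, obtaining a d-dimensional polytope with at most M+d+1 facets. Minkowski sums and their convex hulls are also studied in connection with neural networks [1, 13], where regions are counted in terms of the input.

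The closest lower bounds we know concern norm maximization over a polytope [9] and zonotope containment [4]. They exclude time N^{o(d)} under the Exponential Time Hypothesis. They do not identify the constant in the exponent or the dependence on the output.

## 4 The Face-Descent Algorithm

The algorithm rests on two facts. First, only about M^j faces have at most j optimal actions. Second, a face on which all k actions are optimal need not be explored, because the neighbor test certifies it. We begin with the count and then give the algorithm.

### 4.1 Counting faces

Let W(x) be the set of vectors in Γ′ that attain [Hv](x). A face is determined by the support T and the set W(x) of any of its relative interior points, since these list the tight constraints.

Fix a support T, and write γ_T for the restriction of γ to T. For x with support T, let

$$Q(x)=\operatorname{conv}\{\gamma_T:\gamma\in W(x)\}.$$

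All points of Q(x) have the same dot product with x, so dim Q(x) ≤ d−1.

**Lemma 1** *Let x have support T.*

*(a) If γ ∈ G attains [Hv](x), then γ_T ∈ Q(x).*

*(b) Every nonempty face of Q(x) equals Q(x′) for some x′ with support T and W(x′) ⊆ W(x).*

*(c) The affine hull of Q(x) determines W(x).*

**Proof:** For y ∈ ℝ^T and small ρ > 0, normalize x+ρy to get an information state x′ with support T. Then W(x′) consists of the members of W(x) that have the largest dot product with y. This proves (b).

If (a) failed, we could choose y strictly separating γ_T from Q(x). This would give x′·γ > [Hv](x′), which is impossible.

For (c), a vector γ ∈ Γ′ belongs to W(x) exactly when γ_T lies in the affine hull of Q(x). □

Let R contain one relative interior point of each face with support T. By (c), |R| ≤ M^d. For each γ ∈ Γ′, fix one action and one table that construct it, and call them *its* action and table. Put

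$$\ell=\begin{cases} d & \text{if } |\Gamma|=2,\\ \lfloor |\Gamma|\,d\ln M\rfloor+1 & \text{otherwise.}\end{cases}$$

A table has |Z|(|Γ|−1) neighbors. The next lemma, proved in Appendix A.1, lets us consider only ℓ of them at a time.

**Lemma 2** *For each action a and each x ∈ R one can choose a vector p(a,x), the* anchor*, constructed from a table optimal for a at x. For each γ ∈ Γ′ and each linear subspace V ⊆ ℝ^T one can choose a list L(γ,V) of at most ℓ vectors of G. These choices can be made so that the following holds.*

*Suppose that x ∈ R, that γ ∈ W(x) has action a, that V is orthogonal to x, and that (p(a,x)−γ)_T ∉ V. Then some γ⁺ ∈ L(γ,V) attains [Hv](x) and has (γ⁺−γ)_T ∉ V.*

The essential point is that the anchor does not depend on γ, and the list does not depend on x.

**Theorem 4** *For j ≥ 1, the number Φ_j of faces E with |A(E)| ≤ j is at most (2j(ℓ+1))^d M^j.*

**Proof:** Fix T, and let x ∈ R represent such a face. The vectors of W(x) have at most j different actions. We describe the affine hull of Q(x) by naming one vector for each of these actions and then making a few choices from the lists.

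Let m = dim Q(x) and x_m = x. We construct a chain of faces of Q(x), as in a pulling triangulation. Suppose that x_i ∈ R is given, with dim Q(x_i) = i ≥ 1. Let a_i be the action of any member of W(x_i), and put p_i = p(a_i,x_i)_T. By Lemma 1(a), p_i ∈ Q(x_i).

Some facet of Q(x_i) does not contain p_i. By Lemma 1(b), this facet is Q(x_{i−1}) for some x_{i−1} ∈ R with W(x_{i−1}) ⊆ W(x_i). Writing D_i for the affine hull of Q(x_i), we have

$$p_i\notin D_{i-1}. \tag{2}$$

At the bottom of the chain, let a_0 be the action of any member of W(x_0).

For each action a occurring in W(x), choose a vector γ^a with that action from the *smallest* of the sets W(x_i) that contains one. The sets are nested, so γ^{a_i} ∈ W(x_i) for every i.

We now recover D_0, …, D_m from the vectors γ^a. The set D_0 is the single point (γ^{a_0})_T. Suppose that D_{i−1} is known. Let V be its space of directions, which is orthogonal to x_i, and let γ = γ^{a_i}.

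- If γ_T ∉ D_{i−1}, then D_{i−1} and γ_T together span D_i.
- If γ_T ∈ D_{i−1}, then p_i − γ_T ∉ V by (2). Lemmas 2 and 1(a) give a member of L(γ,V) whose restriction lies in Q(x_i) but outside D_{i−1}. Together with D_{i−1}, it spans D_i.

There are at most M^j choices for the vectors γ^a, at most j for D_0, and at most j(ℓ+1) for each later step. By Lemma 1(c), D_m determines the face. The number of faces with support T is therefore at most

$$M^j\sum_{m=0}^{d-1} j\,(j(\ell+1))^m\le M^j\,(j(\ell+1))^d .$$

There are fewer than 2^d supports. □

Taking j = k, and using the Upper Bound Theorem when ⌊d/2⌋ < k, proves the upper bounds in Theorem 3.

### 4.2 Computing the update

The algorithm maintains a set U ⊆ Γ′. For an affine subspace D and a vector α ∈ Γ′, define

$$\Pi(D,\alpha;U)=\{x\in D\cap X:\ x\cdot\alpha\ge x\cdot\gamma\ \text{ for all }\gamma\in U\}.$$

A face E of the region of α equals Π(aff E, α; Γ′). Although Γ′ is unknown, we can optimize over such a set.

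We use the following result of Grötschel, Lovász, and Schrijver [7, Sections 6.4–6.5]. Suppose we are given a separation oracle for a rational polytope, and a bound on the bit length of its defining inequalities. Then we can deterministically, in oracle-polynomial time, either detect that it is empty or find a vertex maximizing a linear function.

**Lemma 3** *Let D and a linear objective have bit length N^{O(1)}. In time N^{O(1)} we can maximize the objective over Π(D,α;Γ′), or compute the affine hull and a relative interior point of this set, detecting emptiness in either case. The computation adds vectors of Γ′ to U. From then on, Π(D,α;U) has the same maximum, or the same affine hull, respectively.*

**Proof:** To separate a point x, first check the constraints of D ∩ X. If they hold, let γ = `best`(x). If x·γ > x·α, add γ to U and return its constraint. Otherwise accept x.

Every answer given is also correct for Π(D,α;U), for any later value of U. The run is therefore a valid run on that polytope too, and gives its maximum or shows it to be empty.

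The affine hull is found by O(d) optimizations. These produce affinely independent vertices, whose average is a relative interior point, and equations certified by equal maxima and minima. The equations hold on Π(D,α;U) as well. Since that set contains Π(D,α;Γ′), the two affine hulls agree. □

A face E is stored as its affine hull together with a vector α_E ∈ U whose region contains E. The hull and the restriction of α_E to it have a canonical form of polynomial length, so duplicates can be recognized and discarded.

When E is stored, we compute a relative interior point and the set A(E). For each a ∈ A(E) we choose a table τ_a optimal for a at that point. Let B(E) be the set of vectors γ(a,τ) with a ∈ A(E) and τ a neighbor of τ_a.

To *cut* E by an equation is to compute the affine hull of the part of E satisfying it, and to store that part if it is nonempty. Every equation we use is the equality case of an inequality valid on E, so the result is again a face. All optimizations and cuts use Lemma 3 and may enlarge U. The algorithm is given in Table 1.

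```
U := { best(x) } for any x in X
apply each rule once to each eligible argument, until none is left:
  1. for γ in U:
        store the region of γ
  2. for stored E, and γ in B(E):
        maximize x·(γ − α_E) over E
  3. for stored E with |A(E)| ≤ k−1:
        cut E by x[i] = 0, for each i in S
        cut E by x·γ = x·α_E, for each γ in B(E)
  4. for stored E with |A(E)| ≤ k−2, and γ in U:
        cut E by x·γ = x·α_E
return U
```

Table 1: The face-descent algorithm.

**Theorem 5** *The face-descent algorithm returns Γ′.*

**Proof:** There are finitely many faces and vectors, so the algorithm stops. Let U be its final set. For a stored face E, put E_U = Π(aff E, α_E; U). This polytope contains E and has the same dimension.

For a ∈ A(E), statement (1) shows that γ(a,τ_a) agrees with α_E on aff E. All maxima found by rule 2 are nonpositive. By Lemma 3, no neighbor of τ_a improves on τ_a anywhere in E_U. Hence

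$$[H^av](x)=x\cdot\alpha_E\qquad\text{for all }x\in E_U\text{ and }a\in A(E). \tag{3}$$

We prove that E_U = E for every stored E, by induction on dimension. This is immediate in dimension zero, and it follows from (3) when |A(E)| = k. In the remaining cases, convexity makes it enough to show that each facet F of E_U lies in E.

Suppose first that F is defined by an equation with which the algorithm cut E. By Lemma 3, the cut produced a stored face E′ with the same affine hull as F. Then F = E′_U = E′ ⊆ E by induction. This covers all coordinate equations.

Any other facet is defined by x·γ = x·α_E for some γ = γ(a,τ) in U. There are three cases.

*Case 1: a ∈ A(E).* Write

$$\gamma-\gamma(a,\tau_a)=\sum_z\beta P(z,a)\bigl(\tau(z)-\tau_a(z)\bigr).$$

Each term has nonpositive dot product with every point of E_U, because τ_a is optimal there. The sum vanishes on F but not on all of E_U. So every term vanishes on F, and some term does not vanish on all of E_U. That term corresponds to a member of B(E) whose equation defines F, and rule 3 made this cut.

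*Case 2: a ∉ A(E) and |A(E)| ≤ k−2.* Rule 4 made the cut.

*Case 3: a ∉ A(E) and |A(E)| = k−1.* Let C be the region of γ, so that a ∈ A(C). On F the vector γ is maximal in U, so F ⊆ C_U. Applying (3) to C gives [H^a v](x) = x·γ = x·α_E on F. Applying (3) to E gives the same value for the other k−1 actions. Thus [Hv](x) = x·α_E on F, and F ⊆ E.

This completes the induction. As C ranges over the regions of the vectors in U, the sets C_U cover X, and each equals C. Therefore U represents Hv. Since U ⊆ Γ′, we have U = Γ′. □

**Theorem 6** *The face-descent algorithm runs in time*

$$N^{O(1)}\,(2k(\ell+1))^d\,M^{\max(1,\,k-1)},$$

*where the exponent of N is an absolute constant. For fixed d, its running time is also O(N^{O(1)} M^{⌊d/2⌋+1}), whatever k and |Γ| may be.*

**Proof:** Put Φ_j = 0 for j ≤ 0. Rule 3 makes at most (d+k|Z||Γ|)Φ_{k−1} cuts, and rule 4 makes at most MΦ_{k−2}. The number of stored faces is at most M plus the number of cuts. Each cut takes time N^{O(1)}, as does storing a face and applying rule 2 to it. Theorem 4 now gives the first bound, and the Upper Bound Theorem gives the second. □

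For fixed d and fixed k ≥ 2, the time is O(N^{O(1)} M^{k−1}) when |Γ| = 2. For any other fixed |Γ|, it is larger by at most a factor O((log 2M)^d).

## 5 Conclusions

With fixed numbers of states and input vectors, the output-sensitive guarantee of the witness algorithm extends to any fixed number k ≥ 2 of actions. Under SETH, the best exponent of the output size that holds for every fixed number of states is exactly k−1. For k ≤ d/2, this is one less than the worst-case exponent of any method that visits every vertex.

These are worst-case results. The constants grow quickly with the number of states, and we have not implemented the algorithm. We do not know whether the logarithmic factor is needed when |Γ| ≥ 3. Also, the number of states in Theorem 1 grows as ε shrinks, so the exact exponent for a given small number of states remains open.

## A Appendix

### A.1 Proof of Lemma 2

Fix the action a. If γ ∈ W(x) has action a, then its table is optimal for a at x, and every table optimal for a at x gives a vector attaining [Hv](x).

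**General Γ.** We adapt the halving algorithm of online learning [10]. Call λ ∈ Γ *good for (z,x)* if it maximizes x·βP(z,a)λ.

The anchor of x ∈ R is defined by a sequence of questions. Start with all of R as the set of candidates, and take the observations in a fixed order. At observation z, proceed as follows.

1. Choose the λ that is good for (z,x′) for the largest number of candidates x′, breaking ties in a fixed order.
2. Ask whether λ is good for (z,x), and discard the candidates that would answer differently.
3. If the answer is yes, record λ as the entry for z and move to the next observation. Otherwise return to step 1.

Every candidate has a good λ, so each "no" discards at least a 1/|Γ| fraction of the candidates. The point x is never discarded. Hence there are at most ⌊|Γ| ln|R|⌋ ≤ ℓ−1 negative answers in all. The recorded table is optimal for a at x, and we let p(a,x) be its vector.

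Now let γ have action a and table τ. To define L(γ,V), simulate the same procedure without reference to any x. Answer the question (z,λ) with "yes" exactly when

$$\bigl(\beta P(z,a)(\lambda-\tau(z))\bigr)_T\in V .$$

Stop when the procedure ends, when no candidate remains, or after ℓ negative answers. For each negative answer (z,λ), list the vector of the neighbor obtained from τ by setting its entry at z to λ.

Let x satisfy the hypotheses of the lemma. Since τ is optimal at x and V is orthogonal to x, every simulated "yes" is true of x. If every simulated answer were true of x, the simulation would reproduce the entire run for x. Summing over the recorded entries would then give (p(a,x)−γ)_T ∈ V, contrary to hypothesis.

So some simulated "no" is false of x. The neighbor listed for that answer is optimal at x, and its vector γ⁺ has (γ⁺−γ)_T ∉ V.

**Two vectors.** Let Γ = {λ_1, λ_2} and e_z = βP(z,a)(λ_2−λ_1). For x ∈ R, consider the following system in y ∈ ℝ^d:

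$$\operatorname{sign}(e_z\cdot x)\,(e_z\cdot y)\ge1\qquad\text{for all } z \text{ with } e_z\cdot x\ne0. \tag{4}$$

A large multiple of x satisfies it. Let y(x) be its solution of least Euclidean norm. The anchor's table chooses λ_2 exactly when e_z·y(x) > 0. This table is optimal at x.

Given γ with table τ, put σ_z = 1 if τ(z) = λ_2, and σ_z = −1 otherwise. Consider the system

$$\sigma_z\,(e_z\cdot y)\ge1\qquad\text{for all } z\text{ with }(e_z)_T\notin V. \tag{5}$$

It is satisfied by a large multiple of any point at which γ is the unique maximizer in G. Let y* be its solution of least norm. By the optimality conditions and Carathéodory's theorem, some subsystem of at most d constraints has the same least-norm solution. Fix such a subsystem. For each of its constraints, list the vector of the neighbor of τ that switches the corresponding observation.

Let x satisfy the hypotheses. Since τ is optimal at x and V is orthogonal to x, (4) is a subsystem of (5). If all the chosen constraints belonged to (4), then y(x) would equal y*. The anchor's table would then agree with τ wherever (e_z)_T ∉ V, contrary to hypothesis.

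So some chosen z has e_z·x = 0, and its neighbor has the required properties. □

### A.2 Constructed POMDPs

A *hinge sum* on ℝ^{d−1} is an affine function plus finitely many terms max(0,h), each h being affine. A convex piecewise-linear function of one affine form is a hinge sum, with one term per breakpoint.

Fix a simplex in ℝ^{d−1} and identify it with X by barycentric coordinates. An affine function then becomes the vector of its values at the corners. The following lemma plays the role of Theorem 9 in [11].

**Lemma 4** *Let d ≥ 2, and let f_1, …, f_k be rational hinge sums with at most m terms each, where m ≥ 1. There is a POMDP with d states, k actions, m observations, and |Γ| = 2 such that H^a v = f_a on X for every a.*

**Proof:** Padding with zero terms, write

$$f_a(x)=x\cdot r(a)+\sum_{z=1}^m\max(0,\,x\cdot e_{a,z}).$$

Choose B > 0 with B ≥ m|e_{a,z}[i]| for all a, z, and i. Set β = 1 and Γ = {0, ⟨B,−B,0,…,0⟩}. Define

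$$P(z,a)[i,1]=\frac1{2m}+\frac{e_{a,z}[i]}{2B},\qquad P(z,a)[i,2]=\frac1{2m}-\frac{e_{a,z}[i]}{2B},$$

with all other entries zero. These numbers are nonnegative, and they sum to one for each i and a. The matrix P(z,a) sends the two vectors of Γ to 0 and e_{a,z}. □

We can add actions by duplicating an existing one. We can add states by giving them the rewards and outgoing probabilities of state 1. Neither operation changes M or removes a vertex.

**The example for Theorem 3.** Let b = min(k,⌊d/2⌋). Use coordinates y_1, …, y_b and s_1, …, s_b, subject to Σ_a s_a = 0. This space has dimension 2b−1. Define

$$f_a(y,s)=s_a+\sum_{m=0}^{n-1}\max(0,\,y_a-m),\qquad a=1,\dots,b .$$

The maximum of these functions has at most b(n+1) pieces. For each y ∈ {0,…,n−1}^b, exactly one s makes all the f_a equal. Choose the simplex to contain these n^b points, and apply Lemma 4.

At each of the points, 2b affine pieces attain the maximum, and there is no other point at which these pieces all agree. By (1), each point is a vertex. Taking n = ⌊M/b⌋−1, and adding states and actions as needed, completes the proof of Theorem 3.

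### A.3 Proof of Theorems 1 and 2

As in the hardness proof of [11], some actions hide another action unless a formula is satisfiable. Here each hiding action contributes many vectors, and the vertices of their maximum range over all assignments. Splitting the variables into a constant number of groups is a standard device in reductions from SETH [14]. When t = 1 below, the geometry is close to the products of polygons used in [9].

**Lemma 5** *Fix b ≥ 2, t ≥ 1, and w ≥ 1. Given a w-CNF formula with ν variables and no repeated clauses, put n = 2^{⌈ν/(bt)⌉}. In time O(n^{w+1}+n^{t+1}) one can construct*

- *a POMDP update with b(t+1) states, b+1 actions, |Γ| = 2, and N = O(n^{w+1}), and*
- *a set K of at most b(n+1)^t vectors,*

*such that Γ′ ⊆ K if and only if the formula is unsatisfiable.*

**Proof:** Split the variables into bt groups of size at most log₂ n. A digit y_i ∈ {0,…,n−1} encodes an assignment to group i. We call the set of digit vectors the *grid*. Let μ be the number of clauses, which is polynomial in ν.

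*The hidden action.* A clause depends on digits y_{i_0}, …, y_{i_{r−1}} for some r ≤ w. For σ ∈ {−1,1}^r, put

$$\kappa_\sigma(y)=\sum_{j=0}^{r-1}\sigma_j\,n^j\,y_{i_j}.$$

On the grid, the form κ_+ with all signs positive determines these digits. For an integer m, let χ(m) = 1 if m = κ_+(y) for some grid point y satisfying the clause, and let χ(m) = 0 otherwise.

On the integers of [−n^w, n^w], define h_+(m) = m²+χ(m), and define h_σ(m) = m² for every other σ. All second differences are nonnegative, since

$$2+\chi(m-1)+\chi(m+1)-2\chi(m)\ge0 .$$

Interpolating linearly and extending the two end pieces therefore gives convex functions on ℝ. Define the hinge sum

$$f_0(y)=\tfrac12-\mu+\sum_{\text{clauses}}\ \sum_\sigma h_\sigma(\kappa_\sigma(y)).$$

The cross terms cancel when the squares are summed over σ:

$$\sum_\sigma\kappa_\sigma(y)^2=2^r\sum_j n^{2j}y_{i_j}^2 .$$

Hence there are integers L_i ≥ 0 such that, on the grid,

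$$f_0(y)=\sum_i L_i\,y_i^2+\tfrac12-(\text{number of clauses that } y \text{ falsifies}). \tag{6}$$

*The hiding actions.* Let L exceed every 2nL_i and the Lipschitz constant of f_0 in each coordinate. A suitable L is obtained by summing the absolute values of the coefficients. Let q_i interpolate L_i m² at m = 0, …, n−1, with slope −L to the left of 0 and slope L to the right of n−1. This function is convex and has at most n+1 pieces. Put ψ(y) = Σ_i q_i(y_i).

Moving a coordinate of y to the nearest point of [0,n−1] does not decrease f_0−ψ. On each unit box of the grid, ψ is affine, so f_0−ψ is convex there. The maximum of f_0−ψ over ℝ^{bt} is therefore attained on the grid. By (6), this maximum is 1/2 if the formula is satisfiable, and at most −1/2 otherwise.

Divide the digits into b blocks of t digits each. Introduce coordinates s_1, …, s_b with sum zero, so that the total dimension is b(t+1)−1. Define

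$$f_a(y,s)=s_a+b\sum_{i\in\text{block }a}q_i(y_i),\qquad a=1,\dots,b .$$

The average of these functions is ψ(y). Thus max_{a≥1} f_a ≥ ψ, and for each y there is an s at which equality holds.

Choose an integer simplex containing these points (y,s) for all grid points y. Its coordinates can be taken polynomial in n. Apply Lemma 4 to f_0, …, f_b, and let K be the set of affine pieces of f_1, …, f_b.

If the formula is unsatisfiable, then f_0 < ψ ≤ max_{a≥1} f_a everywhere. So K represents Hv, and Γ′ ⊆ K. If the formula is satisfiable, then f_0 exceeds every member of K at some point of the simplex, so Γ′ ⊄ K.

There are O(μn^w) observations, and all numbers have O(log n) bits. Since ν = O(log n), the stated size and time bounds follow. □

To use the lemma, suppose an update algorithm runs in time O(N^c M^e) with e ≥ 0. Run it for the time that this bound allows when M = |K|. If it has not stopped, then M > |K|, so the formula is satisfiable. If it has stopped, test whether its output is contained in K. Assuming without loss of generality that c ≥ 1, we decide satisfiability in time

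$$O\bigl(n^{c(w+1)+te}+n^{t+1}\bigr). \tag{7}$$

Note also that n^{bt} = O(2^ν).

**Proof of Theorem 1:** We may assume ε ≤ 1. Let b = k−1, and take the w that SETH provides for η = ε/(2b). Choose t ≥ 2 with c(w+1) ≤ tε/2, and put d = b(t+1).

With e = b−ε, the time in (7) is O(n^{t(b−ε/2)}) = O(2^{(1−η)ν}). This contradicts SETH. □

**Proof of Theorem 2:** We may assume ε < 1/2. Take the w that SETH provides for η = ε. Put t = 1 and b = ⌊d/2⌋−1, and add states at the end to reach exactly d.

Lemma 5 directly gives instances with |Γ| = 2 and b+1 actions. To obtain instances with two actions, use the 2b original states and two new ones. Fix any σ_0 ∈ K, take B as in Lemma 4, and let

$$\Gamma=\{\langle\sigma,0,0\rangle:\sigma\in K\}\ \cup\ \{\langle\sigma_0,B,-B\rangle\}.$$

The first action has zero reward, leaves each original state unchanged, and emits a fixed observation. Its value function is the maximum over K. The second action realizes f_0 as in Lemma 4, with its transitions directed to the two new states. It sends the vectors of Γ to 0 and e_{0,z}, as that construction requires.

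Give the new states the rewards and outgoing probabilities of state 1. The resulting Hv is the function of Lemma 5, with the mass on the new states counted as mass on state 1. Extending the vectors of K accordingly, the test Γ′ ⊆ K still decides satisfiability, and N = O(n^{w+1}) still holds.

In both families |Γ|+|K| = O(n), so (7) applies with e = (1/2−ε)d. For all sufficiently large d,

$$c(w+1)+(\tfrac12-\varepsilon)d\le(1-\varepsilon)b .$$

Satisfiability would then be decided in time O(2^{(1−ε)ν}), contradicting SETH. □
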